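\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calD}{\mathcal D}
\newcommand{\calG}{\mathcal G}
\newcommand{\calX}{\mathcal X}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calS}{\mathcal S}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\acc}{\mathsf{AE}}
\newcommand{\ece}{\mathsf{ECE}}
\newcommand{\mse}{\mathsf{MSE}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\sF}{\mathsf F}
\newcommand{\sV}{\mathsf V}

\title{\bf Proxy Bounds for Multiaccuracy and Multicalibration\\ via a Single Second Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

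\begin{document}
\maketitle

\begin{abstract}
Fairness audits often have to rely on proxies for sensitive groups that were never recorded. Bharti, Clemens-Sewall, Yi and Sulam proved that a model's multiaccuracy and multicalibration violations on a true group exceed those on its proxy by at most $\min(\err,\sqrt{\mse\cdot\err})$, and that this is tight. Here $\err$ is the error rate of the proxy and $\mse$ is the mean-squared error of the model. Their proof derives the two bounds separately and checks tightness in four cases. In this work, we give a simpler proof of the whole result. One application of the Cauchy--Schwarz inequality yields both terms of the minimum for both fairness notions. One example attains both bounds for all positive values of $\err$ and $\mse$, with no case analysis.
\end{abstract}

\tableofcontents

\section{Introduction}

A risk score used in medicine or lending can look reliable on a whole population and still mislead on some of its subgroups. \emph{Multiaccuracy} and \emph{multicalibration} \cite{HKRR18,KGZ19} guard against this by limiting the bias and the miscalibration of the score on each group in a given collection. To check either one, an auditor needs to know who belongs to which group, and often has only a prediction of membership, called a \emph{proxy}.

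Bharti, Clemens-Sewall, Yi and Sulam \cite{BCYS25} showed that an audit on proxies still certifies the true groups, up to a tight additive term. Their result concerns two fairness notions, and the additive term is a minimum of two expressions. The proof branches on both distinctions. It is natural to ask whether it has to.

We show that it does not. The square of the additive term factors as
\[
  \err\cdot\min(\err,\mse).
\]
These two factors describe one random variable $W$: the residual of the model, suitably signed, on the event that the proxy is wrong. The first bounds the probability that $W\neq0$, and the second bounds $\bE[W^2]$. Both certificates are therefore the inequality $(\bE W)^2\le\bP[W\ne0]\,\bE[W^2]$, the form of Cauchy--Schwarz familiar from the second moment method.

\subsection{Related Work}

\noindent{\bf Fairness through proxies.}
Wang et al.\ \cite{WGN+20} transfer parity constraints from noisy groups to true groups, with a slack given by a total variation distance. Kallus, Mao and Zhou \cite{KMZ22} describe the disparities that are compatible with the observed data when the protected class is missing. For covariate shift, Kim et al.\ \cite{KKG+22} extend a multiaccuracy guarantee to an unknown weight function at the cost of an approximation error. The bounds studied here are due to Bharti et al.\ \cite{BCYS25}, and theirs is the only earlier proof of the full result that we know. It also uses Cauchy--Schwarz. Our tightness example merges their two constructions, from which we take the idea of a proxy that errs only by omission, on a set where the residual is constant.

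\medskip
\noindent{\bf Calibration through test functions.}
It is standard to express multiaccuracy and multicalibration as correlations of the residual with test functions. This view underlies outcome indistinguishability \cite{DKR+21} and weighted multicalibration \cite{GKSZ22}. The version with one sign per predicted value appears, for example, in \cite{LNR26,Oko26}. We use that version, and derive it where it is needed.

\subsection{Our Contributions}

The proof in \cite{BCYS25} is already elementary, and our contribution is to remove most of its steps.
\begin{enumerate}
  \item We prove both upper bounds with one second moment estimate, in place of two chains of triangle, Jensen and H\"older inequalities.
  \item We prove tightness with one example and one computation, covering both notions and both terms of the minimum.
\end{enumerate}
Cauchy--Schwarz is the only result that we use without proof.

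\medskip
\noindent{\bf Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:mamc} fix the setting and definitions. Section~\ref{sec:bounds} states the main result and compares the two proofs. Section~\ref{sec:reduce} records its consequence for post-processing, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Preliminaries}
\label{sec:prelim}

\noindent{\bf Notation.}
We work in the setting of \cite{BCYS25}. A triple $(X,Z,Y)\sim\calD$ consists of features $X\in\calX$, sensitive attributes $Z\in\calZ$ and a label $Y\in\{0,1\}$. A \emph{model} is a function $f:\calX\to[0,1]$ with finite image, and a \emph{group} is a function $g:\calX\times\calZ\to\{0,1\}$. All functions are measurable. We abbreviate $f(X)$ and $g(X,Z)$ to $f$ and $g$, and take all expectations under $\calD$.

\medskip
\noindent{\bf Problem Setting.}
Each group $g$ in a collection $\calG$ is paired with a proxy $\hat g:\calX\to\{0,1\}$, and $\hat\calG$ denotes the family of these proxies, indexed by $\calG$. If $\calG$ is infinite, maxima over groups are read as suprema. The accuracies of the proxy and of the model are measured by
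\[
  \err(\hat g)=\bP[\hat g\ne g],\qquad \mse(f)=\bE[(f-Y)^2].
\]
The first depends only on the law of $(X,Z)$, and the second only on the law of $(X,Y)$. Nothing is assumed about where the proxy makes its mistakes.

\section{Multiaccuracy and Multicalibration}
\label{sec:mamc}

The bias and the expected calibration error of $f$ on a group $g$ are
\begin{align}
  \acc(f,g)&=\big|\bE[g\,(f-Y)]\big|,\label{eq:ae}\\
  \ece(f,g)&=\bE\Big[\big|\bE[g\,(f-Y)\mid f]\big|\Big]
   =\sum_{v\in\operatorname{Im}(f)}\big|\bE[\one\{f=v\}\,g\,(f-Y)]\big|.\label{eq:ece}
\end{align}

\begin{definition}[Multiaccuracy and multicalibration \cite{HKRR18,KGZ19}]
A model $f$ is \emph{$(\calG,\alpha)$-multiaccurate} (MA) if $\acc(f,g)\le\alpha$ for every $g\in\calG$. It is \emph{$(\calG,\alpha)$-multicalibrated} (MC) if $\ece(f,g)\le\alpha$ for every $g\in\calG$.
\end{definition}

As in \cite{BCYS25}, multicalibration is meant in the $\ell_1$ sense. A proxy is itself a group, so \eqref{eq:ae} and \eqref{eq:ece} apply to it, and its violations can be evaluated without observing $Z$.

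\section{Bounds on Multigroup Fairness Violations}
\label{sec:bounds}

The substance of the main theorem is the following comparison of one group with its proxy. We spell out the sense in which it is tight.

\begin{lemma}[{\cite[Lemma 4.1]{BCYS25}}]
\label{lem:main}
Let $\sF(f,\hat g)=\min\big(\err(\hat g),\sqrt{\mse(f)\cdot\err(\hat g)}\big)$. For every distribution $\calD$, model $f$, group $g$ and proxy $\hat g$,
\begin{align*}
  \acc(f,g)&\le\sF(f,\hat g)+\acc(f,\hat g),\\
  \ece(f,g)&\le\sF(f,\hat g)+\ece(f,\hat g).
\end{align*}
For all $\varepsilon,m\in(0,1]$, there is an instance with $\err(\hat g)=\varepsilon$ and $\mse(f)=m$ in which both are equalities.
\end{lemma}

The proof is in Appendix~\ref{app:lemma}, and Table~\ref{tab:compare} sets it beside the original. Two points explain the saving. First, both violations are maxima over choices of signs, and the second moment does not depend on those signs. One estimate thus serves both notions. Second, the two notions coincide when the residual is nonnegative. Tightness then reduces to computing one expectation.

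\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.14\linewidth}p{0.40\linewidth}p{0.34\linewidth}}
\toprule
 & \cite[Appendix B.1]{BCYS25} & Appendix~\ref{app:lemma}\\
\midrule
Upper bounds & Two chains, of eight and ten steps & Identity \eqref{eq:signs} and estimate \eqref{eq:moment}\\[3pt]
Tools & Triangle and reverse triangle inequalities, plain and conditional Jensen, tower rule, H\"older with two pairs of exponents & $|a|=\max(a,-a)$, two pointwise bounds on a square, Cauchy--Schwarz once\\[3pt]
Tightness & Two constructions, each checked for both notions by conditioning on $(g,\hat g)$ & One construction, checked once\\[3pt]
Case analysis & $\mse\le\err$ or $\mse>\err$ & None\\
\bottomrule
\end{tabular}
\caption{The two proofs of Lemma~\ref{lem:main}.}
\label{tab:compare}
\end{table}

Applying the lemma to every group gives the main theorem.

\begin{theorem}[{\cite[Theorem 4.2]{BCYS25}}]
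\label{thm:main}
Under any distribution $\calD$, and for any groups $\calG$ with proxies $\hat\calG$, every model $f$ is $(\calG,\beta(f,\hat\calG))$-MA and $(\calG,\gamma(f,\hat\calG))$-MC, where
\[
  \beta(f,\hat\calG)=\max_{\hat g\in\hat\calG}\big\{\sF(f,\hat g)+\acc(f,\hat g)\big\},\qquad
  \gamma(f,\hat\calG)=\max_{\hat g\in\hat\calG}\big\{\sF(f,\hat g)+\ece(f,\hat g)\big\}.
\]
\end{theorem}

See Appendix~\ref{app:theorem} for the proof. The instances in Lemma~\ref{lem:main}, with $\calG=\{g\}$, attain both certificates.

\section{Reducing Worst-Case Violations}
\label{sec:reduce}

Bharti et al.\ use these certificates to justify post-processing a model on the proxies. We include this consequence for completeness. It rests on the same monotonicity observation as in their paper.

\begin{theorem}[{cf.\ \cite[Theorems 5.1 and A.1]{BCYS25}}]
\label{thm:reduce}
Let $f$ and $\hat f$ be models with $\mse(\hat f)\le\mse(f)$. If $\ece(\hat f,\hat g)\le\ece(f,\hat g)$ for every $\hat g\in\hat\calG$, then $\gamma(\hat f,\hat\calG)\le\gamma(f,\hat\calG)$. The same holds with $\acc$ and $\beta$ in place of $\ece$ and $\gamma$.
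\end{theorem}

The proof is in Appendix~\ref{app:reduce}. The hypothesis in \cite{BCYS25}, namely $\max_{\hat g}\ece(\hat f,\hat g)<\min_{\hat g}\ece(f,\hat g)$ or its analogue for $\acc$, implies the groupwise one used here.

\section{Conclusion}
\label{sec:conclusion}

The proxy certificates of \cite{BCYS25} are a second moment bound on the residual over the mistakes of the proxy. Seen this way, multiaccuracy and multicalibration need only one proof, the minimum arises from two pointwise bounds on the same square, and a single step function shows that the bounds are tight.

\section*{Impact Statement}

This work makes an existing guarantee easier to verify and to teach. It does not alter the privacy risks of inferring sensitive attributes. The violations considered here are weighted by group size, so a small certificate may still say little about a very small group.

\appendix
\section{Proofs}
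\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:main}}
\label{app:lemma}

\begin{proof}
Let $\sV$ be either $\acc$ or $\ece$. Writing each absolute value in \eqref{eq:ae} and \eqref{eq:ece} as $|a|=\max(a,-a)$ gives, for every group $h$,
\begin{equation}
  \sV(f,h)=\max_{s\in\calS}\ \bE[s(f)\,h\,(f-Y)].
  \label{eq:signs}
\end{equation}
Here $\calS$ consists of all maps $\operatorname{Im}(f)\to\{-1,1\}$ for $\ece$, and of the two constant ones for $\acc$.

\medskip
\noindent\emph{Step 1: Both Bounds.}
Put $\varepsilon=\err(\hat g)$ and $m=\mse(f)$. For $s\in\calS$, let
\[
  W=s(f)\,(g-\hat g)\,(f-Y).
\]
All three factors lie in $[-1,1]$, so $W^2\le\one\{g\ne\hat g\}$ and $W^2\le(f-Y)^2$. By Cauchy--Schwarz,
\begin{equation}
  (\bE W)^2=\big(\bE[\one\{g\ne\hat g\}\,W]\big)^2
  \le\varepsilon\,\bE[W^2]
  \le\varepsilon\min(\varepsilon,m)=\sF(f,\hat g)^2.
  \label{eq:moment}
\end{equation}
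Thus replacing $h=\hat g$ by $h=g$ changes each expectation in \eqref{eq:signs}, and hence their maximum, by at most $\sF(f,\hat g)$.

\medskip
\noindent\emph{Step 2: Tightness of Both Bounds.}
Given $\varepsilon,m\in(0,1]$, put $b=\max(\varepsilon,m)$. Let $X=Z$ be uniform on $[0,1]$, let $\hat g$ be any proxy that vanishes on $[0,\varepsilon]$, and set
\[
  Y=0,\qquad f=\sqrt{m/b}\;\one\{X\le b\},\qquad g=\hat g+\one\{X\le\varepsilon\}.
\]
Then $f$ is a model, $\mse(f)=m$ and $\err(\hat g)=\varepsilon$. Since $f-Y\ge0$, the constant $s=1$ attains the maximum in \eqref{eq:signs} for every group. Using $\varepsilon m/b=\min(\varepsilon,m)$, we obtain
\[
  \sV(f,g)-\sV(f,\hat g)=\bE[\one\{X\le\varepsilon\}\,f]
  =\varepsilon\sqrt{m/b}=\sqrt{\varepsilon\min(\varepsilon,m)}=\sF(f,\hat g).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

\begin{proof}
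For each $g\in\calG$, the right-hand sides in Lemma~\ref{lem:main} are at most $\beta(f,\hat\calG)$ and $\gamma(f,\hat\calG)$, respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduce}}
\label{app:reduce}

\begin{proof}
For a fixed proxy, $\sF$ is nondecreasing in $\mse$. Hence no term in the maximum defining $\gamma$ (respectively $\beta$) increases when $f$ is replaced by $\hat f$.
\end{proof}

\end{document}
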